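# A Sharp Geometric Threshold for Projection-Free Minimization of Quadratic Functions with Bounded Spectrum along the K-Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The K-gradient measures the violation of the optimality conditions for a strictly convex quadratic function subject to separable, differentiable convex constraints, and its negative is a feasible descent direction. We ask whether it can replace projections in algorithms whose cost is bounded in terms of the spectrum of the Hessian. We study the method which, after each matrix-vector multiplication, moves every block of unknowns along at most $J\ge2$ straight K-gradient legs. Suppose that the blocks have dimension at most $d$ and that their feasible sets lie between concentric balls with ratio of radii $\gamma$. Then the number of iterations needed for a fixed accuracy is bounded independently of the constraints if and only if $d=1$, or $\gamma=1$, or $d=2$ and $\gamma\le2$. In these cases the bound is polylogarithmic in the accuracy. For smooth strongly convex constraints in any dimension, the cost is linear in their condition number, and this dependence is sharp. We also show that the K-gradient can stay away from zero for arbitrarily many steps of the projection algorithms KPRGP and MPRGP, contrary to published bounds, and we repair their stopping test.

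**Key words.** quadratic function, separable convex constraints, K-gradient, feasible directions, convergence rate, optimality

**AMS subject classifications.** 65K05, 90C25, 90C06

## 1. Introduction

We consider the problem

$$\text{minimize } q(x)=\tfrac12x^\top Ax-x^\top b\quad\text{subject to}\quad x\in\Omega_S=\Omega_1\times\dots\times\Omega_m. \tag{1.1}$$

Here $A$ is symmetric with spectrum in $[a_{\min},a_{\max}]$, $a_{\min}>0$. Each set $\Omega_i=\{\boldsymbol x_i\in\mathbb R^{n_i}:f_i(\boldsymbol x_i)\le0\}$ is nonempty, and $f_i$ is convex and continuously differentiable, with nonzero gradient wherever $f_i=0$. We call the segments $\boldsymbol x_i$ of $x$ *blocks*.

Such problems arise in contact mechanics. Nonpenetration gives bounds, isotropic friction gives discs, and anisotropic friction gives other planar convex sets. Domain decomposition keeps the spectrum in a fixed interval, so one looks for algorithms that reach a fixed accuracy in a number of steps independent of the size of the problem and of the constraints. Dostál and Kučera [5] call such algorithms *optimal*.

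The optimal algorithms developed for (1.1) rely on projections onto the sets $\Omega_i$; see Dostál and Schöberl [6], Kučera [8], and Dostál and Kozubek [4]. Already for an ellipse, the projection is computed by an inner Newton iteration [5, Remark 2.3]. On the other hand, the stopping test in [5] uses the *K-gradient*, which requires only the normal at the current point. At a boundary point, its negative bisects the angle between the direction of steepest descent and the inner normal, so it is a feasible descent direction [5, Remark 2.1]. Kučera [7] used this direction in a convergent algorithm for separable quadratic constraints, but we know of no rate for it.

Related directions have a long history. They belong to the feasible direction methods of Zoutendijk [13], which can jam by zigzagging, as Wolfe showed [12]. Combinations of normalized gradients are used by Chen, Bletzinger, Gauger, and Ye [2]. The moving balls method of Auslender, Shefi, and Teboulle [1] avoids projections by using Lipschitz constants of the constraint gradients. The methods of Renegar [11] and of Liu and Grimmer [9] use intersections of rays with the boundary. Their bounds are polynomial in the reciprocal accuracy for general sets and improve under curvature assumptions.

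Our question is *for which constraints the K-gradient alone yields an optimal algorithm*. We say that $\Omega_i$ has *asphericity at most* $\gamma$ if

$$B(c,r)\subseteq\Omega_i\subseteq B(c,\gamma r)$$

for some $c$ and $r>0$. For a friction law, one can take for $\gamma$ the ratio of the largest and smallest directional friction coefficients. This quantity places no restriction on the size of the set or on the curvature of its boundary.

We analyze the method in which every block follows the K-gradient for at most $J\ge2$ straight legs per matrix-vector multiplication. For planar blocks it is optimal exactly up to $\gamma=2$, the asphericity of the equilateral triangle. In dimension three it fails to be optimal for every $\gamma>1$. If instead the $f_i$ are smooth and strongly convex with condition numbers at most $\kappa_f$, it converges linearly in every dimension. Its cost is then proportional to the *sum* of $\kappa_f$ and the condition number of $A$.

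The K-gradient is less reliable in its established role as a stopping test. We give counterexamples to Theorem 4.2 and Corollaries 4.3, 9.3, and 9.4 of [5], and a simple repair. None of our other results uses those statements.

Throughout, norms are Euclidean, $x^*$ is the solution of (1.1), and

$$g(x)=Ax-b,\qquad \kappa=a_{\max}/a_{\min},\qquad E(x)=q(x)-q(x^*).$$

For feasible $x$, strong convexity gives

$$\frac{a_{\min}}2\|x-x^*\|^2\le E(x)\le g(x)^\top(x-x^*)-\frac{a_{\min}}2\|x-x^*\|^2\le\frac{\|g(x)\|^2}{2a_{\min}}. \tag{1.2}$$

Sections 2 and 3 introduce K-paths and the algorithm. Section 4 contains the geometric estimates, which section 5 turns into a rate of convergence. Section 6 proves that the thresholds are sharp, and section 7 deals with the stopping test.

## 2. K-gradient and K-paths

Let $D$ be one of the sets $\Omega_i$, and let $\boldsymbol n(z)$ be its outer unit normal at $z\in\partial D$. For $z\in D$ and any vector $g\in\mathbb R^{n_i}$, put

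$$h(z,g)=g\quad\text{for } z\in\operatorname{int}D,\qquad h(z,g)=g+\|g\|\,\boldsymbol n(z)\quad\text{for } z\in\partial D .$$

The K-gradient $g^K(x)$ of [5, 7] is the vector with segments $h(\boldsymbol x_i,\boldsymbol g_i(x))$. For $z\in\partial D$ and $g\ne0$, we write $u=-g/\|g\|$ and $v=u-\boldsymbol n(z)$. Then

$$-h(z,g)=\|g\|v,\qquad u^\top v=-\boldsymbol n(z)^\top v=\tfrac12\|v\|^2. \tag{2.1}$$

In particular, a nonzero vector $-h(z,g)$ points into the interior of $D$. The first two inequalities below are essentially Lemmas 2.1 and 6.1 of [5].

**Lemma 2.1.** *For $y,z\in D$ and all $g,g'$,*

$$\|h(z,g)\|^2\le2g^\top h(z,g), \tag{2.2}$$

$$g^\top(z-y)\le\|h(z,g)\|\,\|z-y\|, \tag{2.3}$$

$$\|h(z,g)-h(z,g')\|\le2\|g-g'\|. \tag{2.4}$$

*Proof.* All three are clear at interior points. On the boundary, (2.2) follows from (2.1), (2.3) from $\boldsymbol n(z)^\top(z-y)\ge0$, and (2.4) from the triangle inequality. ∎

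**Definition 2.2.** Let $\overline\alpha>0$ and an integer $J\ge1$ be given. The *K-path* from $z^0\in D$ with gradient $g$ is defined by $\tau_0=\overline\alpha$ and, for $j=0,\dots,J-1$,

$$h^j=h(z^j,g),\qquad \alpha_j=\max\{\alpha\in[0,\tau_j]:z^j-\alpha h^j\in D\},$$

$$z^{j+1}=z^j-\alpha_jh^j,\qquad \tau_{j+1}=\tau_j-\alpha_j .$$

The segments $[z^j,z^{j+1}]$ are its *legs*, and $G=g^\top(z^0-z^J)$ is its *gain*. The path is *complete* if $\tau_J=0$ and *blocked* otherwise.

Thus the point moves with velocity $-h$ for a total time of at most $\overline\alpha$, and it changes direction when it meets the boundary. A leg costs one evaluation of $\nabla f_i$ and the intersection of a ray with $\partial D$. For an ellipsoid, this intersection is a root of a quadratic equation.

By (2.2) and the Cauchy–Schwarz inequality, every leg has a nonnegative gain and

$$\sum_j\alpha_j\|h^j\|^2\le2G,\qquad\|z^j-z^0\|^2\le2\overline\alpha G\quad(0\le j\le J). \tag{2.5}$$

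## 3. Projection-free algorithm

**Algorithm 3.1.** *Let $x^0\in\Omega_S$ and $J\ge1$ be given, and put $\overline\alpha=1/(2a_{\max})$. For $k=0,1,\dots$:*

*Step 1. Compute $g^k=Ax^k-b$.*

*Step 2. For each $i$, let $\boldsymbol x_i^{k+1}$ be the end point of the K-path in $\Omega_i$ from $\boldsymbol x_i^k$ with gradient $\boldsymbol g_i^k$.*

The iterates are feasible and depend on the functions $f_i$ only through the sets $\Omega_i$. Let $G_i^k$ be the gain of block $i$ in iteration $k$, and put $G^k=\sum_iG_i^k$ and $E_k=E(x^k)$.

**Lemma 3.1.** *For every $k\ge0$,*

$$\|x^{k+1}-x^k\|^2\le G^k/a_{\max},\qquad G^k\le2(E_k-E_{k+1}),\qquad\|g^K(x^k)\|^2\le4\kappa\|g^0\|^2. \tag{3.1}$$

*Proof.* The first inequality follows from (2.5). It implies the second, because

$$q(x^{k+1})\le q(x^k)-G^k+\tfrac12a_{\max}\|x^{k+1}-x^k\|^2 .$$

Next, $q(x)$ differs from $\frac12g(x)^\top A^{-1}g(x)$ by a constant, and $q(x^k)\le q(x^0)$. Hence $\|g^k\|^2\le\kappa\|g^0\|^2$. Finally, $\|g^K(x^k)\|\le2\|g^k\|$ by (2.4). ∎

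**Definition 3.2.** Algorithm 3.1 is *optimal* on a class of problems (1.1) if for each $\varepsilon\in(0,1)$ there is $k(\varepsilon)$ such that, for every problem of the class and every feasible $x^0$, some iterate with $k\le k(\varepsilon)$ satisfies

$$\|x^k-x^*\|\le\varepsilon\|g^0\|/a_{\min}. \tag{3.2}$$

For $x^0=0$ the tolerance is relative to $\|b\|$, as in [5].

## 4. Geometry of chords

We return to a single set $D$ and a fixed $g\neq0$. A *chord* is a segment $[z,z']$ such that $z\in\partial D$, $h(z,g)\ne0$, and $z'$ is the last feasible point of the ray from $z$ in the direction $-h(z,g)$. All legs of a blocked path are chords, except the first one if $z^0$ is interior.

A chord is *$\Lambda$-decisive* if it achieves the fraction $1/\Lambda$ of the largest possible decrease of the linear function $g^\top y$, that is,

$$u^\top(y-z)\le\Lambda\,u^\top(z'-z)\quad\text{for all }y\in D .$$

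**Lemma 4.1.** *Let $D=\{f\le0\}$, where $f$ is $\mu$-strongly convex and has an $M$-Lipschitz gradient. Then every chord is $(M/\mu)$-decisive.*

*Proof.* Put $s=\|\nabla f(z)\|$. By (2.1), $f(z+tv)\le\frac12t(Mt-s)\|v\|^2$ for $t\geq0$. Therefore $z'=z+tv$ with $t\ge s/M$, and

$$u^\top(z'-z)\ge s\|v\|^2/(2M).$$

For $y\in D$, strong convexity gives $s\,\boldsymbol n(z)^\top(y-z)\le-\frac\mu2\|y-z\|^2$. Hence

$$u^\top(y-z)\le v^\top(y-z)-\frac\mu{2s}\|y-z\|^2\le\frac{s\|v\|^2}{2\mu}.\qquad∎$$

Without a curvature bound, a chord can be arbitrarily short. In the plane, a short chord still carries information. For $z\in\partial D$, let $\phi(z)\in[0,\pi/2]$ be half the angle between $u$ and $\boldsymbol n(z)$, so that

$$\|h(z,g)\|=2\|g\|\sin\phi(z).$$

**Lemma 4.2.** *Let $D\subset\mathbb R^2$ have asphericity at most 2, and let $[z,z']$ be a chord.*

(i) *If $\phi(z)>\pi/3$, then $\phi(z')<\pi/3$.*

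(ii) *If $\phi(z)\le\pi/3$, then $\phi(z')\le\phi(z)/2$ or the chord is 8-decisive.*

*Proof.* We may assume that $B(0,1)\subseteq D\subseteq B(0,2)$. Write $\phi=\phi(z)$, $\boldsymbol n=\boldsymbol n(z)$, and $\boldsymbol n'=\boldsymbol n(z')$. Choose the axes so that $\boldsymbol n$ and $u$ have polar angles $0$ and $2\phi$. Then $v=2\sin\phi\;e$ with $e=(-\sin\phi,\cos\phi)$, and

$$z'=z+\ell e\quad(\ell>0),\qquad u^\top(z'-z)=\ell\sin\phi .$$

The chord passes through the interior of $D$, so $e^\top\boldsymbol n'>0$. Thus $\boldsymbol n'$ has polar angle $\phi+\psi$ with $0<\psi<\pi$, and

$$e^\top\boldsymbol n'=\sin\psi,\qquad\phi(z')=|\psi-\phi|/2 .$$

If $\phi>\pi/3$, then $-\pi/2<\psi-\phi<2\pi/3$, which proves (i). If $\psi\le\phi$, then $\phi(z')\le\phi/2$. It remains to show that the chord is 8-decisive when $\phi\le\pi/3$ and $\psi>\phi$. Let $y\in D$.

(a) Let $\ell\ge1$. Since $D$ has diameter at most 4,

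$$u^\top(y-z)\le v^\top(y-z)\le8\sin\phi\le8\ell\sin\phi .$$

(b) Let $\ell<1$. As $D$ contains the unit disc, $\boldsymbol n^\top z\ge1$ and $\boldsymbol n'^\top z'\ge1$. Adding these inequalities and using $\|z\|\le2$, we get

$$2\le(\boldsymbol n+\boldsymbol n')^\top z+\ell\sin\psi\le4\left|\cos\frac{\phi+\psi}2\right|+\sin\psi. \tag{4.1}$$

Suppose that $\phi+\psi\ge\pi$, and put $\eta=\pi-\psi\in(0,\phi]$. Then the right-hand side of (4.1) equals

$$4\sin\frac{\phi-\eta}2+\sin\eta\le4\sin\Big(\frac\pi6-\frac\eta2\Big)+2\sin\frac\eta2\le2-(2\sqrt3-2)\sin\frac\eta2<2,$$

a contradiction. Hence $2\phi<\phi+\psi<\pi$, and (4.1) gives $\cos\frac{\phi+\psi}2\ge\frac14$.

It follows that $u=\lambda\boldsymbol n+\lambda'\boldsymbol n'$ with $\lambda\ge0$ and $\lambda'=\sin2\phi/\sin(\phi+\psi)$. The supporting lines at $z$ and $z'$ yield

$$u^\top(y-z)\le\lambda'\boldsymbol n'^\top(z'-z)=\ell\,\frac{\sin2\phi\,\sin\psi}{\sin(\phi+\psi)}\le\frac{2\ell\sin\phi}{\cos\frac{\phi+\psi}2}\le8\ell\sin\phi .$$

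Here we used $\sin2\phi\le2\sin\phi$ and $\sin\psi\le2\sin\frac{\phi+\psi}2$. ∎

We shall work with sets of three types:

* **(A)** the whole space or a half-space;
* **(B)** a set as in Lemma 4.1 with $M/\mu\le\kappa_f$, which includes balls and bounded intervals with $\kappa_f=1$;
* **(C)** a planar set of asphericity at most 2.

Put $\Lambda=\max\{8,\kappa_f\}$. A K-path is *productive* if

$$g^\top(z^0-y)\le\sqrt{2G/\overline\alpha}\;\|z^0-y\|+\Lambda G\quad\text{for all }y\in D. \tag{4.2}$$

**Lemma 4.3.** *Let $J\ge2$. In a set of type* (A) *or* (B)*, every K-path is productive. In a set of type* (C)*, every K-path is productive or satisfies*

$$\|h(z^J,g)\|\le2^{-J}\pi\,\|h(z^0,g)\|. \tag{4.3}$$

*Proof.* Let the path be complete, as it always is for $g=0$. Then $\sum_j\alpha_j=\overline\alpha$, so by (2.5) some $j$ satisfies $\|h^j\|^2\le2G/\overline\alpha$. By (2.3) and (2.5),

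$$g^\top(z^0-y)\le G+\|h^j\|\big(\|z^0-y\|+\|z^j-z^0\|\big)\le\sqrt{2G/\overline\alpha}\,\|z^0-y\|+3G .$$

So the path is productive. The same is true if one of its legs $[z^j,z^{j+1}]$ is a $\Lambda$-decisive chord, since then

$$g^\top(z^0-y)\le g^\top(z^0-z^j)+\Lambda g^\top(z^j-z^{j+1})\le\Lambda G .$$

The second leg of a blocked path is a chord. Sets of type (A) have no chords, and chords in sets of type (B) are $\Lambda$-decisive by Lemma 4.1.

It remains to consider a blocked path in a set of type (C) with no 8-decisive chord. If $z^0\in\partial D$, Lemma 4.2 gives $\phi(z^1)\le\min\{\phi(z^0),\pi/3\}$, and then $\phi(z^J)\le2^{1-J}\phi(z^0)$. Now (4.3) follows from $2\phi/\pi\le\sin\phi\le\phi$.

If $z^0$ is interior, the first leg has direction $u$, so $u^\top\boldsymbol n(z^1)>0$ and $\phi(z^1)<\pi/4$. Hence $\phi(z^J)\le2^{-J-1}\pi$. Since $h(z^0,g)=g$, we again get (4.3). ∎

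## 5. Rate of convergence

Different blocks may be productive in different iterations, and the gradient changes in the meantime. We therefore compare iterates that are $N$ steps apart.

**Theorem 5.1.** *Let $J\ge2$, and let every $\Omega_i$ be of type* (A)*,* (B)*, or* (C)*. Put $\theta=0$ if all the sets are of type* (A) *or* (B)*, and $\theta=2^{-J}\pi<1$ otherwise. Then, for all $k\ge0$ and $N\ge1$,*

$$E_{k+N}\le c_N\big(q(x^k)-q(x^{k+N})\big)+\frac{2\theta^{2N}}{a_{\min}}\|g^K(x^k)\|^2,\qquad c_N=65\kappa N+2\Lambda. \tag{5.1}$$

*Proof.* We may take $k=0$. With sums over $0\le l<N$, define

$$G_i=\sum_lG_i^l,\qquad s_i=\sum_l\|\boldsymbol x_i^{l+1}-\boldsymbol x_i^l\|,\qquad\delta_i=\sum_l\|\boldsymbol g_i^{l+1}-\boldsymbol g_i^l\|,$$

$$\rho_i=2\sqrt{a_{\max}G_i}+2\delta_i+\theta^N\|\boldsymbol g_i^K(x^0)\| .$$

We claim that, for every $y\in\Omega_i$,

$$(\boldsymbol g_i^N)^\top(\boldsymbol x_i^N-y)\le\rho_i\|\boldsymbol x_i^N-y\|+\rho_is_i+\Lambda G_i. \tag{5.2}$$

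(a) Suppose that none of the $N$ paths of block $i$ is productive. By Lemma 4.3 and (2.4),

$$\|\boldsymbol g_i^K(x^{l+1})\|\le\theta\|\boldsymbol g_i^K(x^l)\|+2\|\boldsymbol g_i^{l+1}-\boldsymbol g_i^l\| .$$

Thus $\|\boldsymbol g_i^K(x^N)\|\le\rho_i$, and (5.2) follows from (2.3).

(b) Suppose that the path in iteration $j$ is productive. Write the left-hand side of (5.2) as

$$(\boldsymbol g_i^j)^\top(\boldsymbol x_i^j-y)+(\boldsymbol g_i^N-\boldsymbol g_i^j)^\top(\boldsymbol x_i^N-y)+\sum_{l=j}^{N-1}(\boldsymbol g_i^j)^\top(\boldsymbol x_i^{l+1}-\boldsymbol x_i^l).$$

By (4.2), the first term is at most $2\sqrt{a_{\max}G_i}\,(\|\boldsymbol x_i^N-y\|+s_i)+\Lambda G_i$. The second is at most $\delta_i\|\boldsymbol x_i^N-y\|$. The sum is at most $\delta_is_i$, because $(\boldsymbol g_i^l)^\top(\boldsymbol x_i^{l+1}-\boldsymbol x_i^l)\le0$ and $\|\boldsymbol g_i^j-\boldsymbol g_i^l\|\le\delta_i$. This proves (5.2).

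Now put $G=\sum_iG_i$, and let $\rho,s,\delta\in\mathbb R^m$ have the entries defined above. Summing (5.2) with $y=\boldsymbol x_i^*$ and using (1.2), we get

$$E_N\le\frac{\|\rho\|^2}{2a_{\min}}+\|\rho\|\|s\|+\Lambda G\le\frac{\|\rho\|^2}{a_{\min}}+\frac{a_{\min}}2\|s\|^2+\Lambda G .$$

By the triangle inequality, the Cauchy–Schwarz inequality, and (3.1),

$$\|s\|\le\sum_l\|x^{l+1}-x^l\|\le\sqrt{NG/a_{\max}},\qquad\|\delta\|\le\sum_l\|A(x^{l+1}-x^l)\|\le\sqrt{a_{\max}NG}.$$

Hence $\|\rho\|\le4\sqrt{a_{\max}NG}+\theta^N\|g^K(x^0)\|$, and

$$E_N\le\big(32\kappa N+\tfrac12N+\Lambda\big)G+\frac{2\theta^{2N}}{a_{\min}}\|g^K(x^0)\|^2 .$$

It remains to use $G\le2(E_0-E_N)$. ∎

**Corollary 5.2.** *Under the assumptions of Theorem* 5.1*, let $\varepsilon\in(0,1)$, and let $N$ be the least positive integer with $32\kappa\theta^{2N}\le\varepsilon^2$. Then $E_k\le\varepsilon^2\|g^0\|^2/(2a_{\min})$ and* (3.2) *hold for all*

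$$k\ge N\big\lceil(1+c_N)\ln(2/\varepsilon^2)\big\rceil .$$

*In particular, with absolute constants:*

(i) *If all the sets are of type* (A) *or* (B)*, then $E_{k+1}\le\big(1-\frac1{1+c_1}\big)E_k$, and $O\big((\kappa+\kappa_f)\log(2/\varepsilon)\big)$ iterations suffice.*

(ii) *If all the sets are balls or of type* (A) *or* (C)*, then $O\big(\kappa\log^3(2\kappa/\varepsilon)\big)$ iterations suffice for every $J\ge2$, and $O\big(\kappa\log(2/\varepsilon)\big)$ iterations suffice for $J\ge\log_2(18\sqrt\kappa/\varepsilon)$.*

*Proof.* By (3.1), the last term in (5.1) is at most $F=\varepsilon^2\|g^0\|^2/(4a_{\min})$. Thus

$$E_{k+N}-F\le\frac{c_N}{1+c_N}(E_k-F).$$

The main assertion follows from this recursion, (1.2), and the monotonicity of $E_k$.

In (i), we have $\theta=0$ and $N=1$. In (ii), we have $\Lambda=8$ and $N=O(\log(2\kappa/\varepsilon))$, with $N=1$ under the stated condition on $J$. ∎

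*Remark* 5.1. The right-hand side of (5.1) is computable, so it provides a stopping test. Once $E_k\le2F$, one of the next $\lceil2c_N\rceil$ groups of $N$ iterations decreases $q$ by at most $F/c_N$. The test then certifies that the error $E$ is at most $2F$.

*Remark* 5.2. Equality constraints $Cx=0$ with $\|C\|\le c_{\max}$ can be added if $Cx^0=0$. Apply Corollary 5.2 to $q(x)+a_{\min}\|Cx\|^2/(2\varepsilon^2)$, so that $\kappa$ is replaced by $\kappa+c_{\max}^2/\varepsilon^2$. Descent of the penalized function gives $\|Cx^k\|\le\varepsilon\|g^0\|/a_{\min}$. Its minimum is at most the constrained minimum of $q$, so $q(x^k)$ exceeds the latter by at most $\varepsilon^2\|g^0\|^2/(2a_{\min})$.

## 6. Sharpness of the thresholds

The examples in this section have a single block and $A=I$. We allow any $\overline\alpha>0$ and any $J\ge1$, and we count the legs of all iterations together.

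The feasible sets are convex hulls of two smooth convex bodies. Such a hull has a unique supporting hyperplane at every boundary point. It is therefore of the form required in (1.1), with $f$ equal to the squared gauge about an interior point minus one.

In the plane, the obstruction is a slow escape from a corner sharper than $60^\circ$.

**Theorem 6.1.** *Let $\gamma>2$. There is $c_0>0$, depending only on $\gamma$ and $\overline\alpha$, with the following property. For every small $r>0$ there are a problem with one planar block of asphericity at most $\gamma$ and a feasible $x^0$ such that $\|x^k-x^*\|\ge\frac12\|g^0\|$ during the first $c_0\ln(1/r)$ legs.*

*Proof.* Let $\sin\omega=1/\gamma$ with $0<\omega<\pi/6$, and put

$$b=(\gamma,0),\qquad D=\operatorname{conv}\big(B(b,1)\cup B(rb,r)\big).$$

Then $B(b,1)\subseteq D\subseteq B(b,\gamma)$ and $x^*=b$. Both discs are inscribed in the wedge $|z_2|\le z_1\tan\omega$, whose sides have the outer normals $\boldsymbol n_\pm=(-\sin\omega,\pm\cos\omega)$. The points of these sides with $r\gamma\cos\omega\le\|z\|\le\gamma\cos\omega$ belong to $\partial D$. Let $x^0$ be the point of the upper side with norm $r\gamma\cos\omega$.

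Put $v_\pm=u-\boldsymbol n_\pm$. For $u=e_1$,

$$\boldsymbol n_\mp^\top v_\pm=(1-2\sin\omega)(1+\sin\omega)>0,\qquad e_1^\top v_\pm>1. \tag{6.1}$$

By continuity, there are $\sigma>0$ and $0<\delta<\min\{1,\overline\alpha\}$, independent of $r$, such that

$$\boldsymbol n_\mp^\top v_\pm\ge\sigma,\qquad e_1^\top v_\pm\ge1$$

whenever $u=(b-x)/\|b-x\|$ with $\|x\|\le\delta$. For such $u$, the ray from a point $z\neq0$ of one side meets the other side at a point $z'$ with

$$\|z\|<\|z'\|\le(1+2/\sigma)\|z\| .$$

While these points lie in $B(0,\delta)$, they belong to $\partial D$. The first coordinate grows with speed at least $\|b-x\|\geq1$, so the total time spent is at most $\delta<\overline\alpha$. Hence no leg is cut short by the time limit.

By induction, the first $\lfloor\ln(\delta/(r\gamma))/\ln(1+2/\sigma)\rfloor$ legs stay in $B(0,\delta)$. There the distance from $x^*$ is at least $\gamma/2\ge\|g^0\|/2$. ∎

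In space, the obstruction is a stable zigzag across a ridge, however obtuse the ridge may be.

**Theorem 6.2.** *Let $\gamma>1$. There are $\varepsilon_0,c_0>0$, depending only on $\gamma$ and $\overline\alpha$, with the following property. For all large $\lambda$, put*

$$\mathcal E=\{z\in\mathbb R^3:z_1^2+\lambda z_2^2+z_3^2\le1\},\qquad D=\operatorname{conv}\big(\mathcal E\cup B(0,1/\gamma)\big).$$

*There are $b$ and a feasible $x^0$ such that, with either $\mathcal E$ or $D$ as the feasible set, $\|x^k-x^*\|\ge\varepsilon_0\|g^0\|$ during the first $c_0\lambda$ legs. The set $D$ has asphericity at most $\gamma$, and $\mathcal E$ is of type* (B) *with $\kappa_f=\lambda$.*

*Proof.* The last assertion is clear. Fix $c\in(1/\gamma,1)$, and put

$$u^0=(c,0,\sqrt{1-c^2}),\qquad b=e_1+u^0 .$$

Both sets lie in the unit ball and contain $b/\|b\|$. So in both cases $x^*=b/\|b\|\ne e_1$.

Let $Q=\operatorname{diag}(1,\lambda,1)$. For $z\in\partial\mathcal E$, write $w=Qz=(z_1,T,z_3)$, where $T=\lambda z_2$. The tangent plane at $z$ has normal $w/\|w\|$ and distance $1/\|w\|$ from the origin. If $\|w\|<\gamma$, it also supports $D$. Consequently, a chord of $\mathcal E$ with $\|w\|<\gamma$ at both ends is also a chord of $D$.

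By (2.1), the chord of $\mathcal E$ from $z$ ends at $z'=z+tv$, where $v=u-w/\|w\|$ and $t=\|w\|\|v\|^2/v^\top Qv$. Thus

$$\lambda t=\frac{\|w\|\,\|v\|^2}{v_2^2+(v_1^2+v_3^2)/\lambda},\qquad T'=\lambda z_2'=T+\lambda t\,v_2 .$$

For $T\neq0$, these are continuous functions of $(z_1,z_3,u,1/\lambda,T)$ near $(1,0,u^0,0,T)$. At that point $\|w\|=\sqrt{1+T^2}$, $v_2=-T/\|w\|$, and $\|v\|^2=2-2c/\|w\|$. Therefore

$$T'=-\Phi(T),\qquad\Phi(T)=T+\frac{2\big(1-c\sqrt{1+T^2}\big)}T .$$

The odd function $\Phi$ has the fixed point $T_0=\sqrt{c^{-2}-1}$, and

$$\Phi'(T_0)=1-2c^2\in(-1,1).$$

So there is a compact interval $\mathcal I\subset(0,\infty)$ around $T_0$ such that $\Phi(\mathcal I)\subset\operatorname{int}\mathcal I$ and $\sqrt{1+T^2}<\gamma$ on $\mathcal I$.

By compactness, we can choose $M>0$ and

$$0<\delta<\min\{\tfrac12,\ \overline\alpha,\ \tfrac12\|x^*-e_1\|\}$$

so that the following holds. If $\lambda\ge1/\delta$, $x,z\in B(e_1,\delta)$, $u=(b-x)/\|b-x\|$, and $|T|\in\mathcal I$, then

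$$\|w\|<\gamma,\qquad|T'|\in\mathcal I,\qquad t\le M/\lambda .$$

Such a chord has length at most $2M/\lambda$. Its duration $t/\|b-x\|$ is also at most $2M/\lambda$.

Take $x^0=\big(\sqrt{1-T_0^2/\lambda},\,T_0/\lambda,\,0\big)$, which lies in $B(e_1,\delta/2)$ for large $\lambda$. By induction, the first $\lfloor\delta\lambda/(4M)\rfloor$ legs are chords of both sets, stay in $B(e_1,\delta)$, and take a total time less than $\overline\alpha$. In that ball the error is at least $\frac12\|x^*-e_1\|$, while $\|g^0\|\le2$. ∎

Theorem 6.2 shows that the linear dependence on $\kappa_f$ in Corollary 5.2(i) cannot be improved. We can now state the main result.

**Theorem 6.3.** *Fix $0<a_{\min}\le a_{\max}$, $\gamma\ge1$, and integers $d\geq1$ and $J\ge2$. Consider all problems* (1.1) *with spectrum in $[a_{\min},a_{\max}]$ whose sets $\Omega_i$ have dimension at most $d$ and asphericity at most $\gamma$. Algorithm* 3.1 *is optimal on this class if and only if*

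$$d=1,\qquad\text{or}\qquad\gamma=1,\qquad\text{or}\qquad d=2\ \text{ and }\ \gamma\le2 .$$

*Proof.* In the listed cases every set is a ball or of type (C), and Corollary 5.2(ii) applies.

Otherwise, either $d\ge2$ and $\gamma>2$, or $d\ge3$ and $\gamma>1$. Use Theorem 6.1 or 6.2, with $q$ multiplied by $a_{\min}$, which only rescales $\overline\alpha$. Since $k$ iterations contain at most $Jk$ legs, letting $r\to0$ or $\lambda\to\infty$ excludes any bound $k(\varepsilon)$ for small $\varepsilon$. ∎

## 7. K-gradient as a stopping criterion

The test in Remark 5.1 differs from the usual requirement that $\|g^K(x^k)\|$ be small. In [5, Definition 2.5], an algorithm is called *K-convergent* on a class if

$$\|g^K(x^k)\|^2\le\bar\kappa\,\nu^kE(x^0),\qquad k\ge1, \tag{7.1}$$

with $\bar\kappa>0$ and $\nu\in(0,1)$ independent of the problem. For classes with bounded spectrum, this property is asserted for KPRGP in [5, Theorem 4.2]. It is also asserted for MPRGP in the proof of [5, Corollary 9.4], on the basis of [3]. We show that both assertions fail.

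Only one rule of each algorithm is needed. Call a block *active* if it lies on the boundary of its set and *free* otherwise. Both algorithms have parameters $\Gamma>0$ and $\overline\alpha>0$. Let $P$ be the projection onto $\Omega_S$, and let $\widetilde\varphi$ and $\widetilde\beta$ be the free and active parts of $(x-P(x-\overline\alpha g))/\overline\alpha$.

* If $\widetilde\beta^\top g>\Gamma\,\widetilde\varphi^\top g$, then KPRGP [5, Algorithm 3.1] takes the *proportioning step* $x-\overline\alpha\widetilde\beta$.
* MPRGP [6] applies to lower bounds. Let $\beta$ have the entries $\min\{g_j,0\}$ on the active set and zero elsewhere. If $\|\beta\|^2>\Gamma^2\widetilde\varphi^\top g$, then MPRGP takes the proportioning step that minimizes $q$ along $-\beta$.

Neither step moves a free block.

**Theorem 7.1.** *Fix the parameters of the algorithms and an integer $p\ge1$. In each of the following settings there is a problem with $E(x^0)\le2$ and $\|g^K(x^k)\|\ge1$ for $0\le k\le p$:*

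(i) *KPRGP with $\overline\alpha\le\|A\|^{-1}$, two disc constraints, and $A=\operatorname{diag}(2,2,1,1)$;*

(ii) *MPRGP with $p+2$ lower bounds, $x^0=0$, and a tridiagonal $A$ with spectrum in $[\frac12,\frac32]$.*

*Proof.* (i) Let

$$\Omega_1=B(0,\delta),\quad\Omega_2=B(0,1),\quad b=(1,0,2,0),\quad x^0=\big(0,0,\tfrac12,\tfrac{\sqrt3}2\big).$$

Then $E(x^0)\le2$ by (1.2). As long as $\boldsymbol x_1=0$, the first block is free, so $\|g^K\|\ge\|\boldsymbol g_1\|=1$. If the second block is active, then also $\widetilde\varphi^\top g\le\delta/\overline\alpha$.

Let $\boldsymbol x_2$ lie on the unit circle with polar angle in $(0,\pi/3]$. The point

$$\boldsymbol x_2-\overline\alpha\boldsymbol g_2=(1-\overline\alpha)\boldsymbol x_2+\overline\alpha(2,0)$$

has squared norm at least $1+3\overline\alpha^2$ and a smaller positive polar angle. Thus proportioning steps keep the second block active and always move it.

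Along these steps, the numbers $\widetilde\beta^\top g\ge\|\widetilde\beta\|^2$ are positive and do not depend on $\delta$. Choose $\delta$ so that $\Gamma\delta/\overline\alpha$ is smaller than the first $p$ of them. Then the first $p$ steps are proportioning steps, and $\boldsymbol x_1$ remains zero.

(ii) Number the unknowns from $0$ to $p+1$. Choose $0<t\le\frac14$ with $\Gamma^2pt^2\le\frac12$, and put

$$t_j=t^{2^{p-j}},\qquad\Delta_1=1,\qquad\Delta_{j+1}=t_j\Delta_j\qquad(1\le j\le p),$$

$$A=I-\sum_{j=1}^pt_j\big(e_je_{j+1}^\top+e_{j+1}e_j^\top\big),\qquad b=e_1-e_0 .$$

Impose the bounds $x_0\ge-\delta$ and $x_j\ge0$ for $j\ge1$, where $\delta>0$ satisfies $\Gamma^2\delta/\overline\alpha<\frac12\Delta_{p+1}^2$. Gershgorin's theorem gives the spectral bounds, and (1.2) gives $E(0)\le2$.

We show by induction that $x^k=\sum_{j=1}^k\Delta_je_j$ for $k\le p$. At this point the nonzero entries of the gradient are

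$$g_0=1,\qquad g_j=-t_j\Delta_{j+1}\quad(1\le j<k),\qquad g_{k+1}=-\Delta_{k+1}.$$

Hence $\beta=-\Delta_{k+1}e_{k+1}$. For $1\le j<k$,

$$\frac{|g_j|}{\Delta_{k+1}}=\frac{t_j}{t_{j+1}\cdots t_k}=t^{2^{p-k}}\le t .$$

Consequently,

$$\Gamma^2\widetilde\varphi^\top g\le\Gamma^2\big(\delta/\overline\alpha+pt^2\Delta_{k+1}^2\big)<\|\beta\|^2 .$$

So the next step is a proportioning step, and it adds $\Delta_{k+1}e_{k+1}$ to $x^k$. The unknown $x_0$ stays free with $g_0=1$. ∎

Since $p$ is arbitrary, (7.1) cannot hold. In (ii), the usual projected gradient also has norm at least one.

The examples extend to the augmented Lagrangian algorithm of [5]. Add the equality constraint that the first unknown be zero, and start with a zero multiplier. The first inner loop then performs the same $p$ steps, and none of these iterates meets a small fixed tolerance on $g^K$. Thus Corollaries 9.3 and 9.4 of [5] fail as stated.

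The gap in the proof of [5, Theorem 4.2] is that a three-iterate estimate for the original problem is applied with a last iterate computed for a relaxed problem. The minimum of the relaxed problem can be much lower than $q(x^*)$.

The bounds on $E(x^k)$ in [6, 8] are not affected. When projections are available, a standard property of the gradient projection step (cf. Nesterov [10]) restores the test.

**Proposition 7.2.** *If $x\in\Omega_S$, $0<\alpha\le\|A\|^{-1}$, and $x^+=P(x-\alpha g(x))$, then $\|g^K(x^+)\|^2\le8E(x)/\alpha$.*

*Proof.* The vector $w=(x-x^+)/\alpha-g(x)$ is an outer normal to $\Omega_S$ at $x^+$, so $h(\boldsymbol x_i^+,-\boldsymbol w_i)=0$ for all $i$. By (2.4),

$$\|g^K(x^+)\|\le2\|g(x^+)+w\|=2\|(\alpha^{-1}I-A)(x-x^+)\|\le\frac2\alpha\|x-x^+\| .$$

Moreover, $w^\top(x-x^+)\le0$ implies $\|x-x^+\|^2/(2\alpha)\le q(x)-q(x^+)\le E(x)$. ∎

Hence KPRGP and MPRGP become K-convergent if they test and return $(x^k)^+$ in place of $x^k$. This costs one more multiplication per test.

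## 8. Comments and conclusions

We have determined, in terms of dimension and asphericity, when K-gradient steps can replace projections without losing optimality. They can do so for balls and for all smooth planar convex sets of asphericity at most two, whatever their size and curvature. Two legs per multiplication are enough. The planar threshold appears on both sides of the argument: in (4.1) it makes short chords informative, and in (6.1) it decides whether the path keeps bouncing in a corner.

The lower bounds concern Algorithm 3.1 only. Other methods, such as approximating a planar projection by bisection, are not subject to them. The two failures also differ in strength. In our examples the delay is logarithmic in the curvature in the plane and linear in the curvature in space. Likewise, the examples of section 7 need very small values of $\delta$, so they refute uniform bounds without predicting poor performance on typical data.

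Our analysis assumes exact intersections of rays with the boundary, and we report no numerical experiments. We do not know whether the power of the logarithm in Corollary 5.2(ii) can be lowered for $J=2$, or what the planar threshold is for $J=1$.
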